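# Nearly Optimal Acceleration for Strongly Monotone Equations with Clustered Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate gradient method is especially fast on linear equations with clustered spectra. We show that clustering can also be exploited in nonlinear problems, globally and independently of the dimension. Suppose that the Hessian of a $C^2$ function on a Hilbert space has its spectrum, at every point, in $m$ known disjoint intervals $[a_i,b_i]\subset(0,\infty)$. We find the minimizer to relative accuracy $\varepsilon\le1/2$ with
$$C^m\prod_{i\le m}\sqrt{b_i/a_i}\ \prod_{i<m}\bigl(1+\log(a_{i+1}/b_i)\bigr)\,\log(1/\varepsilon)$$
gradient evaluations. Nothing is assumed about the eigenspaces or about a modulus of continuity of the Hessian. If $b_i\ge2a_i$ and the dimension is infinite, the bound is optimal among deterministic methods up to a factor exponential in $m$. We then treat $C^1$ mappings whose derivatives obey the resolvent bound of a normal operator with spectrum in a known union of boundedly many compact convex subsets of the open right half-plane. Their zeros can be computed at the Green-function rate of linear Krylov methods, up to a factor subpolynomial in the condition number, whenever that rate is at most a constant. An application to convex optimization over a fixed point set is included.

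**Keywords** conjugate gradient method · spectral gap · Green function · monotone equation · fixed point set · oracle complexity

**Mathematics Subject Classification** 47H05 · 47H09 · 65J15 · 90C25 · 90C60

## 1 Introduction

Let $F$ be a strongly monotone, Lipschitz continuous mapping on a real Hilbert space $H$, accessible only through its values. We consider the problem
$$\text{find }x^\star\in H\text{ such that }F(x^\star)=0.\tag{1}$$
It includes smooth strongly convex minimization. Through $F=I-N+\lambda\nabla f$ with small $\lambda>0$, it also approximates the minimization of $f$ over the fixed point set of a nonexpansive mapping $N$.

The basic algorithm for the latter problem is the hybrid steepest descent method [25]. Iiduka [9] regarded $N-I$ as a negative gradient and gave conjugate gradient-like directions to both $N-I$ and $-\nabla f$. He proved strong convergence, observed a speed-up numerically, and left its rate open. Behind that work lies a general question: how much of the speed of conjugate gradients on linear equations is available for nonlinear mappings?

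For a normal linear operator with spectrum in $K$, the optimal convergence factor is $e^{-\gamma(K)}$, where $\gamma(K)$ is the Green function of $K$ evaluated at $0$ [6]; see also [5]. This can be far better than the condition number $\kappa$ suggests. For $K=[1,2]\cup[\kappa/2,\kappa]$, halving the error takes about $\log\kappa$ steps rather than $\sqrt\kappa$.

The standard global nonlinear rates do not reflect such structure. They are $\sqrt\kappa$ for gradients [19] and $\kappa$ for monotone mappings; see [21] for the fixed point counterpart. Intermediate bounds are available when the gradient part and the remainder have separate oracles [14]. The results on spectral shapes and gaps in [1,3,8] apply to linear problems, locally, or through perturbation estimates.

The closest earlier work is that of Kelner et al. [12]. They obtained nearly optimal global rates for $m$ clusters when the objective is a sum of functions on *fixed orthogonal subspaces*. Oymak [20] treated two clusters with nearly constant eigenspaces.

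We prove two results that need no such structure.

- For $C^2$ functions whose Hessian spectrum lies everywhere in $m$ known intervals $[a_i,b_i]\subset(0,\infty)$ with $b_i\ge2a_i$, the dimension-free deterministic complexity equals that of quadratics up to $C^m$ (Theorem 3.1).
- Let $K$ be a known, conjugation-symmetric union of $m$ compact convex sets in the open right half-plane. For $C^1$ mappings with $\|(DF(x)-z)^{-1}\|\le1/\operatorname{dist}(z,K)$, Problem (1) takes $O_{m,\eta}\bigl(\kappa^\eta(1+1/\gamma(K))\log(1/\varepsilon)\bigr)$ evaluations for every $\eta>0$ (Theorem 3.2).

The difficulty is that an average of operators with a spectral gap need not have a gap. Integrating $DF$ along a segment therefore loses the hypothesis. We instead invert $F-sI$ globally, for $s$ in the gap. This shows that increments of $F$ are almost orthogonal to increments of $x$, which is enough to cross the gap at logarithmic cost. The argument is in the spirit of John's rigidity theory for near-isometries [11]. The alternation of long and short steps comes from [12,20].

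Section 2 collects preliminaries. Section 3 presents the method, the theorems, and their proofs. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Mathematical Preliminaries

The letter $C$ denotes positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters. Linear operators are extended to the complexification $H_{\mathbb C}$, whose inner product is linear in the first argument.

### 2.1 Monotonicity and resolvents

Let $A\colon H\to H$ be continuous and monotone, and let $r>0$. The resolvent $R_r(p)$ is the unique $y$ with $A(y)+r(y-p)=0$. Both $R_r$ and $I-R_r$ are firmly nonexpansive, and $r\|p-R_r(p)\|\le\|A(p)\|$ [2, Chapter 23]. Monotonicity also gives
$$\|A(x)-A(y)\|^2+r^2\|x-y\|^2\le\|A(x)-A(y)+r(x-y)\|^2.\tag{2}$$

**Lemma 2.1 (Hadamard–Lévy; see [22])** *A $C^1$ mapping $H\to H$ whose derivatives have uniformly bounded inverses is a diffeomorphism onto $H$.*

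**Lemma 2.2 ([17, Section 3])** *Let $\psi$ be convex and differentiable with minimizer $y^\star$, and let $\lambda>0$. Suppose that an oracle returns, for each $v$, a pair $(y,\nabla\psi(y))$ with $\|\lambda\nabla\psi(y)+y-v\|\le\frac12\|y-v\|$. After $k$ calls, the accelerated hybrid proximal extragradient method started at $y_0$ gives*
$$\psi(y_k)-\psi(y^\star)\le2\|y_0-y^\star\|^2/(\lambda k^2).$$

The proof of this estimate in [17] does not use finite dimensionality.

### 2.2 Green functions

Let $K\subset\mathbb C$ be a finite union of compact convex sets, none of them a single point. Its Green function $\mathcal G_K$ with pole at infinity, extended by zero, is continuous, nonnegative, and subharmonic, and it vanishes on $K$ [23]. Put
$$\gamma(K):=\mathcal G_K(0),\qquad \mathcal M(r):=\max_{|z|\le r}\mathcal G_K(z),\qquad e(\theta):=\frac{\pi}{2\pi-2\theta}.$$
The Bernstein–Walsh inequality states that $|p(0)|\le e^{n\gamma(K)}\max_K|p|$ for polynomials of degree at most $n$. If $S\subset K$ is a segment of length $\ell$, then $\mathcal G_K\le\mathcal G_S$. Since $S$ has capacity $\ell/4$,
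$$\log\bigl(4\min_{w\in S}|z-w|/\ell\bigr)\le\mathcal G_S(z)\le\log\bigl(4\max_{w\in S}|z-w|/\ell\bigr).\tag{3}$$

**Lemma 2.3 (Carleman–Tsuji; [24, Chapter III], [10, Section 8.1])** *Let $0<r_1<r_2$ and $\theta\in[0,\pi/2]$. Suppose that each circle $|z|=r$ with $r_1\le r\le r_2$ meets $K$ and has no arc outside $K$ of angle greater than $2\pi-2\theta$. Then $\mathcal M(r_1)\le C(r_1/r_2)^{e(\theta)}\mathcal M(r_2)$.*

### 2.3 The resolvent condition

For a compact, conjugation-symmetric set $K$, let $\mathcal F(K)$ be the class of $C^1$ mappings $F\colon H\to H$ such that $DF(x)-z$ is invertible and
$$\|(DF(x)-z)^{-1}\|\le1/\operatorname{dist}(z,K)\qquad(x\in H,\ z\notin K).\tag{4}$$
Normal derivatives with spectrum in $K$ satisfy (4), but normality is not required. In particular, the Neumann series shows that a perturbation of norm at most $\rho$ only enlarges $K$ to its closed $\rho$-neighborhood.

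**Lemma 2.4** *Let $F\in\mathcal F(K)$ and $J=DF(x)$. Suppose that $c_2\ge0$, $c_1\in\mathbb C$, $c_0\in\mathbb R$, and $c_2|z|^2+\operatorname{Re}(c_1z)+c_0\ge0$ on $K$. Then*
$$c_2\|Jw\|^2+\operatorname{Re}(c_1\langle Jw,w\rangle)+c_0\|w\|^2\ge0\qquad(w\in H_{\mathbb C}).$$

*Proof* If $c_2>0$, the scalar expression has the form $c_2(|z-z_0|^2-\rho)$ with $\rho\le\operatorname{dist}(z_0,K)^2$. The operator expression is then $c_2(\|(J-z_0)w\|^2-\rho\|w\|^2)$, which is nonnegative by (4). The case $c_2=0$ follows by taking a limit. □

## 3 Equations with Clustered Spectra

**Problem 3.1** *Find the zero $x^\star$ of $F$, under the following assumptions:*

(A1) *$K$ is a known, conjugation-symmetric union of $m$ compact convex sets, none of them a single point;*

(A2) *$K\subset\{z:\operatorname{Re}z\ge\mu,\ |z|\le L\}$, where $\mu>0$ and $\kappa:=L/\mu$;*

(A3) *$F\in\mathcal F(K)$.*

By Lemma 2.4, the numerical range of $DF(x)$ lies in the convex hull of $K$. Hence $F$ is $\mu$-strongly monotone and $2L$-Lipschitz continuous, and $x^\star$ exists and is unique.

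For a class $\mathcal F$, let $n(\mathcal F,\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees $\|x-x^\star\|\le\varepsilon\|x_0-x^\star\|$ for all $F\in\mathcal F$ and all $x_0\in H$.

### 3.1 Acceleration method and its complexity

The method is recursive in a regularization parameter $t>0$. Given $c\in H$, let $y^\star$ be the zero of
$$G(y):=F(y)+ty-c.$$
A *$t$-solver* takes $c$ and a starting point $p$, and returns $y$ and $F(y)$ with
$$\|G(y)\|\le\tfrac t2\|p-y^\star\|.$$
Its *cost* is its worst-case number of evaluations of $F$. Since $\|y-y^\star\|\le\|G(y)\|/t$, repeating the solver $\lceil\log_2(1/\sigma)\rceil$ times gives
$$\|G(y)\|\le\sigma t\|p-y^\star\|,\qquad\|y-y^\star\|\le\sigma\|p-y^\star\|.$$
We call this *solving to accuracy $\sigma$*. We say that *$T\to t$ has factor $q$* if a $t$-solver can be built from at most $q$ calls to a $T$-solver.

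A solver is trivial for $t\ge8L$, and a $\mu$-solver settles Problem 3.1. The essential step is to lower $t$ across a gap:
$$K\cap\{z:a<|z|<b\}=\emptyset.\tag{5}$$
Let $\Omega$ be a large absolute constant, and put
$$\beta:=b/\Omega,\qquad t:=\Omega a,\qquad k:=\lceil\log_2(4\beta/a)\rceil.$$
In the following algorithms, $A$ differs from $F$ by a constant vector.

**Algorithm 3.1 (relaxation, $\operatorname{Rel}(A,y_0)$)**

*Step 0.* Set $j:=1$.

*Step 1.* Starting from $y_{j-1}$, use the $\beta$-solver on $A(y)+\beta(y-y_{j-1})=0$ to accuracy $1/\Omega$. Call the result $y_j$, and put $g_j:=A(y_j)$.

*Step 2.* Return $y_j$ if $j=k$, or if $j\ge2$ and $\|g_j\|>\|g_{j-1}\|/2$. Otherwise increase $j$ by one and repeat Step 1.

**Algorithm 3.2 (crossing a gap)**

*Step 0.* Given $c$ and $p$, put $A:=F-c+tp$.

*Step 1.* Compute $y:=\operatorname{Rel}(A,p)$.

*Step 2.* Compute $y':=\operatorname{Rel}(A,\,p-A(y)/t)$.

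*Step 3.* Return $y'':=\operatorname{Rel}(A+t(y'-p),\,y')$.

**Proposition 3.1** *Under (A1)–(A3) and (5), $b\to a$ has factor $C(1+\log(b/a))$.*

Combining this proposition with methods that cross the clusters themselves gives the main results.

**Theorem 3.1** *Let $K=\bigcup_{i=1}^m[a_i,b_i]$, where $0<a_1<b_1<a_2<\dots<b_m$. Let $\mathcal S(K)$ consist of the gradients of $C^2$ functions on $H$ whose Hessian has its spectrum in $K$ at every point. Put*
$$\chi(K):=\prod_{i=1}^m\sqrt{\frac{b_i}{a_i}}\ \prod_{i=1}^{m-1}\Bigl(1+\log\frac{a_{i+1}}{b_i}\Bigr).$$
*Then, for $0<\varepsilon\le1/2$,*
$$n(\mathcal S(K),\varepsilon)\le C^m\chi(K)\log(1/\varepsilon).$$
*If $\dim H=\infty$ and $b_i\ge2a_i$ for all $i$, then, already for quadratic functions,*
$$n(\mathcal S(K),\varepsilon)\ge\frac{\log(1/\varepsilon)}{\gamma(K)}\ge C^{-m}\chi(K)\log(1/\varepsilon).$$

**Theorem 3.2** *Under (A1) and (A2), for every $\eta>0$ and $0<\varepsilon\le1/2$,*
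$$n(\mathcal F(K),\varepsilon)\le C_{m,\eta}\,\kappa^\eta\Bigl(1+\frac1{\gamma(K)}\Bigr)\log(1/\varepsilon).$$
*If $\dim H=\infty$, then $n(\mathcal F(K),\varepsilon)\ge\log(1/\varepsilon)/\gamma(K)$, already for affine mappings with normal linear part.*

The contribution lies in the upper bounds. The lower bounds follow the classical argument of [18], and a product lower bound for quadratics appears in [12]. We include their proofs for completeness. Compared with [12], Theorem 3.1 removes the fixed orthogonal decomposition and assumes instead that the function is $C^2$.

### 3.2 Analysis of Algorithms 3.1 and 3.2

Assume (5), and put $s:=\sqrt{ab}$ and $\tau:=\sqrt{a/b}$. We choose $\Omega$ large, and then assume that $b/a$ exceeds a threshold depending on $\Omega$. In particular, $\tau\le1/4$ and $t\le s\le\beta$. The constants $C$ in the estimates below do not depend on $\Omega$.

**Lemma 3.1 (rigidity)** *If $\|x_i-x_0\|\le X$ and $\|F(x_i)-F(x_0)\|\le\Gamma$ for $i=1,2$, then*
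$$|\langle F(x_1)-F(x_0),\,x_2-x_0\rangle|\le C\bigl(aX^2+\Gamma^2/b\bigr).\tag{6}$$

*Proof* After translating and dividing $F$ by $s$, we may assume that $x_0=0$, $F(0)=0$, $a=\tau$, and $b=1/\tau$.

*The symmetric part.* On $K$ we have $(|z|-a)(|z|-b)\ge0$. Hence $|z|^2+1-(a+b)\operatorname{Re}(\zeta z)\ge0$ on $K$ whenever $|\zeta|=1$. For $J=DF(x)$, Lemma 2.4 gives
$$|\langle Jw,w\rangle|\le\tau(\|Jw\|^2+\|w\|^2)\qquad(w\in H_{\mathbb C}).\tag{7}$$
Since $\pm1\notin K$, Lemma 2.1 shows that $F\pm I$ are diffeomorphisms onto $H$. By (7), the derivative of $(F+I)\circ(F-I)^{-1}$ has squared norm at most $(1+2\tau)/(1-2\tau)$. Expanding the resulting Lipschitz inequality, we find that any two points $(x,g)$ and $(x',g')$ on the graph of $F$ satisfy
$$0\le\langle g-g',x-x'\rangle\le\tau(\|g-g'\|^2+\|x-x'\|^2).\tag{8}$$
The graph contains $(0,0)$, so polarization yields
$$|\langle g,x'\rangle+\langle g',x\rangle|\le C\tau(\|x\|^2+\|g\|^2+\|x'\|^2+\|g'\|^2).\tag{9}$$

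*The graph is almost flat.* Put $g_i:=F(x_i)$ and $\rho:=\max_i\|x_i+g_i\|$. We may assume that $\rho>0$. For $\lambda\in[0,1]^2$, let $(x(\lambda),g(\lambda))$ be the graph point with $x(\lambda)+g(\lambda)=\sum_i\lambda_i(x_i+g_i)$. Write
$$x(\lambda)=\sum_i\lambda_ix_i+\xi(\lambda),\qquad g(\lambda)=\sum_i\lambda_ig_i-\xi(\lambda).$$
By (2), $\|\partial_ix\|^2+\|\partial_ig\|^2\le\rho^2$.

Suppose that $\xi=\xi(\lambda)\ne0$. Since $F-I$ is onto, there is a graph point $(x',g')$ with $g'-x'=\rho\xi/\|\xi\|$. By (8), $\|x'\|^2+\|g'\|^2\le2\rho^2$. Apply (9) to this point paired with $(x(\lambda),g(\lambda))$, $(x_1,g_1)$, and $(x_2,g_2)$. Combining the three expressions with weights $1,-\lambda_1,-\lambda_2$ gives
$$\rho\|\xi\|=\langle g'-x',\xi\rangle\le C\tau\rho^2.$$
Thus $\|\xi\|\le C\tau\rho$ on the whole square.

*The antisymmetric part.* Green's formula on the square reads
$$\oint\langle g,dx\rangle=\iint\bigl(\langle\partial_1g,\partial_2x\rangle-\langle\partial_2g,\partial_1x\rangle\bigr)\,d\lambda.$$
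Up to sign, the integrand is $\operatorname{Im}\langle Jw,w\rangle$ with $w=\partial_1x+i\partial_2x$. By (7), its modulus is at most $2\tau\rho^2$. On the other hand, integration by parts gives
$$\oint\langle g,dx\rangle=\langle g_1,x_2\rangle-\langle g_2,x_1\rangle-\oint\Bigl\langle\xi,\ dx+\sum_ig_i\,d\lambda_i\Bigr\rangle,$$
and the last integral is $O(\tau\rho^2)$. Together with (9), this proves
$$|\langle g_1,x_2\rangle|\le C\tau\rho^2\le C\tau(X^2+\Gamma^2).$$
Undoing the scaling gives (6). □

Inequality (6) is useful for increments of comparable size. The next lemma compares a short increment with a much longer one.

**Lemma 3.2** *Suppose that $h\ne0$ and $\|A(x+h)-A(x)\|\le4\beta\|h\|$. Let $\bar x\in H$ and $d:=A(\bar x)-A(x)$. Let $l\ge0$ be an integer with $\rho:=2^l\|h\|\ge\|\bar x-x\|+\|d\|/s$. Then*
$$\frac{|\langle d,h\rangle|}{\|h\|}\le C(\Omega^{-1/4}+l\sqrt\tau)\|d\|+Ca\rho.$$

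*Proof* Translate so that $x=0$ and $A(0)=0$. Then $\|R_r(v)\|\le\|v\|$ and $\|A(R_r(v))\|\le r\|v\|$ for all $v$. For $r\ge s$ and $r'\in[r/2,r]$, we have
$$R_r(v)-R_{r'}(v)=\frac{A(R_{r'}(v))}{r'}-\frac{A(R_r(v))}r,$$
$$R_s(2v)-2R_s(v)=\frac{2A(R_s(v))-A(R_s(2v))}s.$$
In each identity, take the inner product of the two sides and apply (6) to the four resulting terms. Since $a/r\le r/b$, we obtain
$$\|R_r(v)-R_{r'}(v)\|\le C\sqrt{r/b}\,\|v\|,\qquad\|R_s(2v)-2R_s(v)\|\le C\sqrt\tau\,\|v\|.\tag{10}$$

Put $r_0:=b/\sqrt\Omega$. Since $R_{r_0}(h+A(h)/r_0)=h$, we have $\|R_{r_0}(h)-h\|\le4\Omega^{-1/2}\|h\|$. Sum the first estimate in (10) over dyadic scales from $r_0$ down to $s$. Then apply the second estimate $l$ times. The result is
$$\|2^{-l}R_s(2^lh)-h\|\le C(\Omega^{-1/4}+l\sqrt\tau)\|h\|.$$
Finally, (6) with $X=\rho$ and $\Gamma=s\rho$ gives $|\langle d,R_s(2^lh)\rangle|\le Ca\rho^2$. The last two inequalities prove the claim. □

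**Lemma 3.3** *Let $\bar x\in H$ be arbitrary, and put $\bar g:=A(\bar x)$ and $D':=\|y_0-\bar x\|+2\|\bar g\|/\beta$. The iterates of Algorithm 3.1 satisfy*
$$\|g_j-\beta(y_{j-1}-y_j)\|\le\frac2\Omega\|g_j\|,\qquad\sum_j\|g_j\|\le C\beta D',\qquad\|y_j-\bar x\|\le CD'.\tag{11}$$
*The output satisfies*
$$\|A(\operatorname{Rel}(A,y_0))\|\le C\bigl(\|\bar g\|+a\|y_0-\bar x\|\bigr).\tag{12}$$

*Proof* Put $\hat g_j:=\beta(y_{j-1}-R_\beta(y_{j-1}))$. The residual in Step 1 is at most $\|\hat g_j\|/\Omega$. By (2), so is $\|g_j-\hat g_j\|$. This proves the first inequality in (11).

The nonexpansive mapping $I-R_\beta$ sends $\bar x+\bar g/\beta$ to $\bar g/\beta$. Hence $\|g_1\|\le2\beta D'$. The norms $\|g_j\|$ are at least halved at each later step, except possibly the last one, where $\|g_j\|\le2\|\hat g_j\|\le2\|g_{j-1}\|$. The rest of (11) follows.

Put $E:=\|\bar g\|+a\|y_0-\bar x\|$, so that $aD'\le2E$. If every step halves the norm, then $\|g_k\|\le aD'$, and (12) holds.

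Otherwise, the last step has $\|g_j\|>\|g_{j-1}\|/2$. Write $x:=y_j$, $g:=g_j$, and $h:=y_{j-1}-y_j$. We may assume that $\|g\|>E$. For large $\Omega$, (11) gives
$$\tfrac34\|g\|\le\beta\|h\|\le2\|g\|,\qquad\langle g,h\rangle\ge\tfrac34\|g\|\|h\|.$$
In particular, $\|A(x+h)-A(x)\|\le3\|g\|\le4\beta\|h\|$, so Lemma 3.2 applies.

Take the least admissible $l$. Since $\|\bar x-x\|\le CD'\le C\|g\|/a$ and $\|\bar g-g\|\le2\|g\|$, we have
$$2^l\le Cb/a,\qquad a\rho\le C(E+\tau\|g\|).$$
For large $\Omega$ and $b/a$, the coefficient $C(\Omega^{-1/4}+l\sqrt\tau)$ is at most $1/8$. Therefore
$$\tfrac34\|g\|\le\|\bar g\|+\tfrac14\|g\|+C(E+\tau\|g\|).$$
Since $\tau$ is small, (12) follows. □

**Lemma 3.4** *Algorithm 3.2 is a $t$-solver.*

*Proof* We have $G(\cdot)=A(\cdot)+t(\cdot-p)$. Put $D:=\|p-y^\star\|$ and $g^\star:=A(y^\star)=t(p-y^\star)$. We apply Lemma 3.3 with $\bar x=y^\star$ to each relaxation.

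Step 1 gives $\|y-y^\star\|\le CD$ and $\|A(y)\|\le CtD$. The starting point $q:=p-A(y)/t$ of Step 2 satisfies
$$q-y^\star=(g^\star-A(y))/t,$$
so $\|q-y^\star\|\le CD$. Hence $v:=y'-y^\star$ satisfies $\|v\|\le CD$, and $\|A(y')\|\le CtD$. Applying (6) to $y^\star,y,y'$ gives
$$|\langle q-y^\star,v\rangle|\le C(a/t+t/b)D^2.$$

For the iterates $y_j$ of Step 2, apply (6) to $y^\star,y_j,y'$ and use $\|g^\star\|=tD$. This gives $|\langle g_j,v\rangle|\le C(\|g_j\|^2/b+tD^2)$. By (11), $q-y'$ differs from $\sum_jg_j/\beta$ by at most $CD/\Omega$, and $\sum_j\|g_j\|^2\le C\beta^2D^2$. Consequently,
$$\|v\|^2=\langle q-y^\star,v\rangle-\langle q-y',v\rangle\le C\bigl(\Omega^{-1}+kt/\beta\bigr)D^2.\tag{13}$$

In Step 3, the mapping $A':=A+t(y'-p)$ satisfies $A'(y^\star)=tv$. Lemma 3.3 gives $\|A'(y'')\|\le Ct\|v\|$ and $\|y''-y'\|\le C\|v\|$. Thus
$$\|G(y'')\|=\|A'(y'')+t(y''-y')\|\le Ct\|v\|.$$
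For fixed $\Omega$, the quantity $kt/\beta$ tends to zero as $b/a\to\infty$. By (13), our choice of constants therefore ensures that $\|G(y'')\|\le tD/2$. □

Bounded ratios are handled by the proximal point method.

**Lemma 3.5** *Under (A1)–(A3) alone, the following hold.*

(i) *For every $t\ge8L$, there is a $t$-solver of cost $2$.*

(ii) *If $q:=T/t\ge1$, then $T\to t$ has factor $Cq\log^2(2q)$.*

(iii) *Problem 3.1 is solved to relative accuracy $\varepsilon\le1/2$ by $C\log(1/\varepsilon)$ calls to a $\mu$-solver.*

*Proof* (i) The point $y=(c-F(p))/t$ satisfies $\|y-y^\star\|\le\|p-y^\star\|/4$, and $G$ is $(5t/4)$-Lipschitz continuous.

(ii) Obtain $y_{j+1}$ by solving $G(y)+(T-t)(y-y_j)=0$ from $y_j$ to accuracy $1/(2q)$. The exact step contracts the distance to $y^\star$ by $1-1/q$ and has length at most $\|y_j-y^\star\|$. So the computed step contracts this distance by $1-1/(2q)$. Moreover, $\|G(y_{j+1})\|\le3T\|y_j-y^\star\|$. Hence $Cq\log(2q)$ steps suffice.

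(iii) Solving $F(y)+\mu(y-p)=0$ from $p$ to accuracy $1/8$ contracts the distance to $x^\star$ by $5/8$. □

*Proof of Proposition 3.1.* If $b/a$ is below the absolute threshold, use Lemma 3.5(ii). Otherwise, use that lemma for $b\to\beta$ and $t\to a$, and use Algorithm 3.2 for $\beta\to t$. The latter makes at most $3k\lceil\log_2\Omega\rceil$ calls. □

### 3.3 Proof of Theorem 3.1

To cross a real cluster without a logarithmic loss, we use the accumulative regularization of [13].

**Lemma 3.6** *If $F$ is a gradient and $T\ge t$, then $T\to t$ has factor $C\sqrt{T/t}$.*

*Proof* By Lemma 3.5(ii), we may assume that $T\ge2t$. Solving $G(y)+(T-t)(y-v)=0$ from $v$ to accuracy $1/8$ leaves a residual of at most $T\|y-v\|/7$. This provides the oracle of Lemma 2.2 with $\lambda=1/(T-t)$. By strong convexity, $C\sqrt{T/t}$ calls therefore divide the distance to the zero of $G$ by $8$.

Put $t_i:=2^it$, and let $l$ be maximal with $t_l\le T/2$. Apply this reduction to $G_0:=G$ from $p$, obtaining $y_0$. For $i=1,\dots,l$, apply it from $y_{i-1}$ to
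$$G_i:=G_{i-1}+t_{i-1}(\cdot-y_{i-1}),$$
whose regularization parameter is $t_i$, obtaining $y_i$.

Let $d_i$ be the distance from $y_i$ to the zero of $G_i$. This zero is a resolvent of $G_{i-1}$ at $y_{i-1}$, so it lies within $d_{i-1}$ of $y_{i-1}$. Hence $d_i\le d_{i-1}/8$ and $\|y_i-y_{i-1}\|\le2d_{i-1}$.

By Lemma 3.5(ii), $C$ further calls give $y$ with $\|G_l(y)\|\le t_ld_l/2$. Then $\|y-y_i\|\le3d_i$ for every $i$, and
$$\|G(y)\|\le3\sum_{i\le l}t_id_i\le4td_0\le\tfrac t2\|p-y^\star\|.$$
The number of calls is at most $C\sum_i\sqrt{T/t_i}\le C\sqrt{T/t}$. □

**Lemma 3.7** *Let $\dim H=\infty$. For every deterministic method making $n$ evaluations, there is an affine $F$ on which its relative error is at least $e^{-n\gamma(K)}$. The linear part of $F$ is normal with spectrum in $K$, and it is self-adjoint if $K\subset\mathbb R$.*

*Proof* By the Bernstein–Walsh inequality and the Hahn–Banach theorem, evaluation at $0$ on polynomials of degree at most $n$ is represented by a measure on $K$ of total variation at most $e^{n\gamma(K)}$. Normalize and symmetrize its variation to obtain a probability measure $\nu$. Then
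$$\|p\|_{L^2(\nu)}\ge e^{-n\gamma(K)}$$
for every real polynomial $p$ of degree at most $n$ with $p(0)=1$.

Let $E$ be the real Hilbert space of functions $h\in L^2(\nu)$ with $h(\bar z)=\overline{h(z)}$. Put $E_j:=\operatorname{span}(z,\dots,z^j)$, fix $z_0\in K$, and take $x_0=0$.

After $j$ queries, the adversary holds an isometry $V\colon E_j\to H$ and a finite-dimensional subspace $S\perp VE_j$. It also holds a normal operator $J$ on $S$ with eigenvalues $z_0,\bar z_0$. When a query arrives, it adds to $S$ a block of dimension at most two, so that the query equals $Vh+u$ with $h\in E_j$ and $u\in S$. It extends $V$ to $E_{j+1}$ orthogonally to $S$ and answers
$$F(Vh+u):=V(z(h-1))+Ju.$$

Decompose the output in the same way. Then extend $V$ to $E$, orthogonally to $S$ and with infinite-dimensional complement, and extend $J$ by blocks to that complement. The resulting $F$ agrees with every answer, and its zero $V1$ has norm one. The error is at least $\|1-h\|_{L^2(\nu)}$ for some $h\in E_n$. □

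*Proof of Theorem 3.1.* We have $\mathcal S(K)\subset\mathcal F(K)$, with $\mu=a_1$ and $L=b_m$. Lower the parameter along
$$8b_m\to b_m\to a_m\to b_{m-1}\to\dots\to b_1\to a_1.$$
Use Lemma 3.6 on the clusters, Proposition 3.1 on the gaps, and Lemma 3.5 at the two ends. Multiplying the factors gives the upper bound.

In view of Lemma 3.7, it remains to prove that $\gamma(K)\le C^m/\chi(K)$. Lemma 2.3 with $\theta=0$ gives
$$\mathcal M(a_i)\le C\sqrt{a_i/b_i}\,\mathcal M(b_i).$$
Let $S:=[b_i/2,b_i]\subset K$. By (3), $\mathcal G_S\le\log16$ on $|z|\le b_i$. If $a_{i+1}\ge2b_i$, then also $\mathcal G_S\ge\log(4a_{i+1}/b_i)$ on $|z|=a_{i+1}$. The maximum principle on $\{|z|<a_{i+1}\}\setminus S$ yields
$$\mathcal M(b_i)\le\frac{C\,\mathcal M(a_{i+1})}{1+\log(a_{i+1}/b_i)}.$$
If $a_{i+1}<2b_i$, this inequality follows from the monotonicity of $\mathcal M$. Finally, $\gamma(K)\le\mathcal M(a_1)$ and $\mathcal M(b_m)\le\log16$. Chaining these inequalities completes the proof. □

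### 3.4 Proof of Theorem 3.2

At most scales, a convex cluster looks like a sector. We therefore need an auxiliary iteration for sectors. Its analysis uses integral quadratic constraints and a homotopy as in [15,16]. The constraint comes from an extension to a half-plane, in the spirit of [4].

**Lemma 3.8** *Let $0<\theta<\pi/2$, and let $B\colon H\to H$ be $C^1$. Suppose that, for all $x,y\in H$ and $w\in H_{\mathbb C}$,*
$$\langle B(x)-B(y),x-y\rangle\ge\tfrac12\|B(x)-B(y)\|^2,\tag{14}$$
$$|\operatorname{Im}\langle DB(x)w,w\rangle|\le\tan\theta\,\operatorname{Re}\langle DB(x)w,w\rangle.\tag{15}$$
*For $0<\nu\le1/C_\theta$, let $p^\star$ solve $B(p)+\nu(p-p_0)=0$. There are $\delta\ge\nu^{e(\theta)}/C_\theta$ and weights $\lambda_j$, depending only on $\theta$ and $\nu$, with the following property. For arbitrary errors $f_j\in H$, the iteration*
$$p_n:=p_0-\sum_{j<n}\lambda_{n-j}\bigl(B(p_j)+f_j\bigr)$$
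*satisfies*
$$\bigl\|(e^{\delta n}(p_n-p^\star))_n\bigr\|_{\ell^2}\le C_\theta\nu^{-4}\Bigl(\|p_0-p^\star\|+\bigl\|(e^{\delta n}f_n)_n\bigr\|_{\ell^2}\Bigr).$$

*Proof* Let $0<\delta\le1$ and $\alpha:=1/e(\theta)\in(1,2)$, and put $B_0(x):=B(p^\star+x)-B(p^\star)$. For $\omega\in\mathbb R$, define
$$\zeta:=\delta+i\omega,\qquad r:=|\zeta|,\qquad M:=\sqrt{\delta^2+\omega^2\sin^2\theta}+i\omega\cos\theta,\qquad\Psi:=M+r^2.$$
Note that $|M|=r$.

*Step 1: a continuous inequality.* Let $z(t)$ be a Schwartz function with values in a finite-dimensional subspace of $H$. For $y\ge0$, define $Z(t,y)$ by
$$\hat Z(\omega,y)=e^{-yk(\omega)}\hat z(\omega),\qquad k(\omega):=(\delta\cos\theta+\operatorname{Re}M)/\sin\theta.$$
Put $W:=e^{\delta t}B_0(e^{-\delta t}Z)$, $J:=DB_0(e^{-\delta t}Z)$, $u:=(\partial_t-\delta)Z$, and $v:=\partial_yZ$. Then $Ju=(\partial_t-\delta)W$ and $Jv=\partial_yW$. By (15),
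$$\sin\theta\,(\langle Ju,u\rangle+\langle Jv,v\rangle)+\cos\theta\,(\langle Ju,v\rangle-\langle Jv,u\rangle)\ge0.$$
Integrate this by parts over $y>0$. In the interior, $W$ is paired with
$$\sin\theta\,(\delta^2-\partial_t^2-\partial_y^2)Z-2\delta\cos\theta\,\partial_yZ,$$
which vanishes by the choice of $k(\omega)$. The boundary term has symbol $k(\omega)\sin\theta+(i\omega-\delta)\cos\theta=M$. Adding $\int\langle Ju,u\rangle\,dt\ge0$ at $y=0$ gives
$$\int\bigl\langle e^{\delta t}B_0(e^{-\delta t}z(t)),\,(\Psi z)(t)\bigr\rangle\,dt\ge0,\tag{16}$$
where $\Psi$ acts as a Fourier multiplier.

*Step 2: discrete inequalities.* Given a finitely supported sequence $(v_j)$ in $H$, choose $z$ so that $\Psi z$ is a mollification of the point masses $v_j$ at the integers $j$. Since $1/\Psi$ is integrable, $z$ converges uniformly as the mollifier shrinks. The integer samples $z_n$ of the limit have Fourier series $U\hat v$, where
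$$U(\omega):=\sum_{l\in\mathbb Z}1/\Psi(\omega+2\pi l).$$
With $g_n:=e^{\delta n}B_0(e^{-\delta n}z_n)$, inequality (16) becomes $\sum_n\langle g_n,v_n\rangle\ge0$. The function $U$ is continuous and has positive real part. By density, the first inequality below holds for every $z\in\ell^2(\mathbb Z;H)$:
$$\int_{-\pi}^\pi\operatorname{Re}\langle\hat g,\hat z/U\rangle\,d\omega\ge0,\qquad\int_{-\pi}^\pi d\,\bigl(\operatorname{Re}\langle\hat g,\hat z\rangle-\tfrac12\|\hat g\|^2\bigr)\,d\omega\ge0.\tag{17}$$
Here $d:=|1-e^{-\zeta}|^2$. The second inequality is (14) for consecutive terms, summed with weights $e^{2\delta n}$.

*Step 3: the weights.* Let $|\omega|\le\pi$. We have $|U-1/\Psi|\le1/4$ and $|U|\ge\operatorname{Re}(1/\Psi)\ge(1+r)^{-2}$. Hence $1/U=M+O(r^2)$. Also, $d$ is comparable to $r^2$, and for $\varrho\in[1,2]$,
$$P_\varrho:=e^{-\zeta}(1-e^{-\zeta})^{-\varrho}=\zeta^{-\varrho}(1+O(r)).$$
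Direct calculation gives $\operatorname{Re}(M/\zeta)\ge\cos\theta$, $\operatorname{Re}P_1\ge-1/2$, and $d|P_\alpha|\le2$.

Moreover, $\operatorname{Re}(M\zeta^{-\alpha})\ge0$. Indeed, if $\varphi=\arg\zeta\in[0,\pi/2]$, then $\arg M=\arcsin(\cos\theta\sin\varphi)$, and $\alpha\varphi-\arg M$ increases from $0$ to $\pi/2$.

Put $P:=\frac12P_1+\xi P_\alpha$. These estimates give
$$\operatorname{Re}(P/U)+\Gamma d\,(\operatorname{Re}P+\tfrac12)\ge\tfrac12\cos\theta-Cr+\tfrac14\Gamma d-(C+2\Gamma)\xi\ge\tfrac14\cos\theta,\tag{18}$$
provided that $\Gamma$ is chosen large and then $\xi>0$ small, in terms of $\theta$ only. Define positive weights by
$$\sum_{j\ge1}\lambda_je^{2\delta j}X^j=\frac X{2(1-X)}+\frac{\xi X}{(1-X)^\alpha}.$$
Convolution with $(\lambda_je^{\delta j})$ has symbol $P$ and norm at most $C\delta^{-2}$. We denote this convolution by $P$ as well.

*Step 4: stability.* Consider the strictly causal recursion $z=w-Pg$ on $n\ge0$, with $g$ as in Step 2 and $w\in\ell^2$. If $z\in\ell^2$, add $\Gamma$ times the second inequality in (17) to the first. By (18), $\|g\|\le C_\theta\|w\|$, and so
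$$\|z\|\le C_\theta\delta^{-2}\|w\|.\tag{19}$$
The same estimate holds with $B_0$ replaced by $\vartheta B_0$, for any $\vartheta\in[0,1]$.

At $\vartheta=0$, every solution belongs to $\ell^2$. Suppose that this holds at some $\vartheta$. The solution at $\vartheta'$ solves the recursion at $\vartheta$ with input $w-(\vartheta'-\vartheta)Pg$. By causality and (19), its truncated norms satisfy
$$\|z\|_{\le n}\le C_\theta\delta^{-2}\bigl(\|w\|+|\vartheta'-\vartheta|\,\delta^{-2}\|z\|_{\le n}\bigr).$$
Thus $z\in\ell^2$ whenever $|\vartheta'-\vartheta|$ is below a fixed positive number. Finitely many such increments reach $\vartheta=1$, so (19) holds unconditionally.

Finally, choose $\delta$ so that $\sum_j\lambda_j=1/\nu$. Then $\delta^\alpha$ is comparable to $\nu$. The sequence $z_n=e^{\delta n}(p_n-p^\star)$ satisfies the recursion with
$$w_n=e^{\delta n}\Bigl(\nu\sum_{j>n}\lambda_j\Bigr)(p_0-p^\star)-e^{\delta n}\sum_{j<n}\lambda_{n-j}f_j.$$
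Evaluating the generating function at $X=e^{-\delta/2}$ gives $\nu\sum_{j>n}\lambda_j\le C_\theta e^{-3\delta n/2}$. The claim follows from (19). □

The next lemma requires only that $K$ lie in a sector near the scale being crossed.

**Lemma 3.9** *Let $0<\theta<\pi/2$, $Q\ge C_\theta$, and $\Lambda\ge2Q/\sin\theta$. Suppose that $|\arg z|\le\theta$ for every $z\in K$ with $T/\Lambda\le|z|\le\Lambda T$. Then $T\to t:=T/Q$ has factor $C_\theta Q^{e(\theta)}\log^2Q$.*

*Proof* Let $p_0$ be the starting point, and write $G=A+t(\cdot-p_0)$. Put $D:=\|p_0-y^\star\|$ and $Y:=I-R_T$. The derivative of $Y$ is $J(J+T)^{-1}$, where $J$ is a value of $DF$.

For $z\in K$, the number $z/(z+T)$ either lies in the sector $|\arg|\le\theta$ or lies within $1/\Lambda$ of $0$ or $1$. Thus, for $\varphi=\pm(\pi/2-\theta)$,
$$\operatorname{Re}\bigl(e^{i\varphi}(|z|^2+Tz)\bigr)+|z+T|^2/\Lambda\ge0\qquad(z\in K).$$
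Lemma 2.4 gives $\operatorname{Re}(e^{i\varphi}\langle DY\,w,w\rangle)\ge-\|w\|^2/\Lambda$. Therefore
$$B:=Y+(\cdot-p_0)/(\Lambda\sin\theta)$$
satisfies (15). It also satisfies (14), being a sum of two firmly nonexpansive mappings.

The point $p^\star:=y^\star+A(y^\star)/T$ solves $B(p)+\nu(p-p_0)=0$ with
$$\nu:=\frac1{Q-1}-\frac1{\Lambda\sin\theta}\ge\frac1{2Q}.$$
Moreover, $\|p_0-p^\star\|\le D$ and $\|Y(p^\star)\|\le D$.

Run $n:=\lceil7\delta^{-1}\log Q\rceil$ steps of the iteration in Lemma 3.8, computing each resolvent to accuracy $\sigma:=Q^{-7}$. The errors satisfy $\|f_j\|\le\sigma(\|p_j-p^\star\|+D)$ for $j<n$, and we set $f_j=0$ afterwards. The terms $\sigma\|p_j-p^\star\|$ can be absorbed into the left side of the estimate in Lemma 3.8. This gives
$$\|p_n-p^\star\|\le C_\theta Q^4(e^{-\delta n}+\sigma\sqrt n)D\le C_\theta Q^{-2}D.$$
One more solve returns $y=R_T(p')$ for some $p'$ with $\|p'-p_n\|\le\sigma\|Y(p_n)\|$. For large $Q$,
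$$\|G(y)\|\le2T\|p'-p^\star\|\le tD/2.\qquad\square$$

*Proof of Theorem 3.2.* The lower bound is Lemma 3.7. For the upper bound, we may assume that $\eta$ is small. Fix $Q$ large in terms of $\eta$, and put
$$\Lambda:=2Q/\sin\eta,\qquad T_j:=\mu Q^j,\qquad W_j:=[T_j/\Lambda,\Lambda T_j].$$
Let $l$ be minimal with $T_l\ge8L$. We bound the factor of $T_j\to T_{j-1}$ for $1\le j\le l$.

For each convex piece $K_i$, let $I_i:=\{|z|:z\in K_i\}$. On this interval, define the nonincreasing function
$$\vartheta_i(r):=\max\{|\arg z|:z\in K_i,\ |z|\ge r\}.$$
Call $j$ *regular* if, for each $i$, either $W_j\cap I_i=\emptyset$, or $W_j\subset I_i$ and $\vartheta_i$ varies by at most $\eta$ on $W_j$.

*Irregular scales.* The windows $W_j$ have bounded overlap, and each $\vartheta_i$ has total variation at most $\pi/2$. So at most $C_{m,\eta}$ indices are irregular. By Lemma 3.5(ii), they contribute a total factor $C_{m,\eta}$.

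*Empty scales.* If $W_j$ meets no $I_i$, Proposition 3.1 gives a factor $C\log Q\le Q^\eta$.

*Occupied scales.* For each remaining index, let $\theta_j$ be the largest value of $\vartheta_i(\Lambda T_j)$ over those $i$ with $W_j\subset I_i$. Points of $K$ with modulus in $W_j$ satisfy $|\arg z|\le\theta_j+\eta$. Round this angle up to a multiple of $\eta$. Use Lemma 3.9 if the result is below $\pi/2$, and Lemma 3.5(ii) otherwise. The function $e(\theta)$ is $1$-Lipschitz on $[0,\pi/2]$, and $e(\pi/2)=1$. Hence the factor is at most $Q^{e(\theta_j)+3\eta}$.

We now compare these factors with the Green function. For an occupied $j$, the set $K$ contains a segment from a point $z'$ with $|z'|\le T_j/\Lambda$ to a point $z''$ with $|z''|\ge\Lambda T_j$ and $|\arg z''|=\theta_j$. This segment meets each circle of radius $r\in[T_{j-1},T_j]$ at an argument within $\eta$ of $\arg z''$. Its conjugate also lies in $K$. Lemma 2.3 therefore gives
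$$\mathcal M(T_{j-1})\le Q^{-e(\theta_j)+2\eta}\mathcal M(T_j).$$
The part of the segment inside $|z|\le T_j$ has length at least $T_j/2$, so $\mathcal M(T_j)\le C$ by (3). Chain these inequalities downward from the largest occupied index, using the monotonicity of $\mathcal M$ at the other indices. We obtain
$$\prod_{j\text{ occupied}}Q^{e(\theta_j)}\le CQ^{2\eta l}\bigl(1+1/\gamma(K)\bigr).$$
This also holds if no index is occupied.

Thus there is a $\mu$-solver of cost $C_{m,\eta}Q^{5\eta l}(1+1/\gamma(K))$. Since $Q^l\le8Q\kappa$, Lemma 3.5(iii) proves the theorem after $\eta$ is replaced by $\eta/5$. □

## 4 Examples

### 4.1 Problems without a fixed orthogonal decomposition

Let $h$ and $\phi$ be $C^2$ functions whose Hessians lie between $I$ and $2I$. Let $M$ be a linear mapping with $MM^*=I$, and let $\rho\ge4$. The method knows $\rho$ but has no separate access to $h$, $\phi$, or $M$.

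The penalty function $h(x)+\rho\phi(Mx)$ has Hessian spectrum in $[1,2]\cup[\rho+1,2\rho+2]$. The term $h$ may couple the two scales, so the function need not have the form required in [12]. Theorem 3.1 minimizes it with $O(\log\rho\,\log(1/\varepsilon))$ gradient evaluations.

The saddle point mapping
$$F(x,y):=\bigl(\nabla h(x)+\rho M^*y,\ \nabla\phi(y)-\rho Mx\bigr)$$
satisfies (4) for the three discs of radius $1/2$ centered at $3/2$ and $3/2\pm i\rho$. Proposition 3.1 and Lemma 3.5 again give $O(\log\rho\,\log(1/\varepsilon))$ evaluations. The standard extragradient bound is of order $\rho\log(1/\varepsilon)$.

The eigenspaces need not even be nearly constant. Let $Q(\vartheta)$ be $\operatorname{diag}(2,2\rho)$ rotated through the angle $\vartheta$, and put
$$f(x):=\tfrac12\bigl\langle Q\bigl(\xi\log(1+\|x\|^2)\bigr)x,\,x\bigr\rangle\qquad(x\in\mathbb R^2).$$
The Hessian differs from $Q(\xi\log(1+\|x\|^2))$ by $O(\xi\rho)$. For small $\xi>0$, its spectrum stays in $[1,3]\cup[2\rho-1,2\rho+1]$ while its eigenvectors turn through every direction.

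### 4.2 Convex optimization over a fixed point set

Let $N$ be nonexpansive with $\operatorname{Fix}(N)\ne\emptyset$. Suppose that $I-N\in\mathcal F(K_0)$, where $K_0$ is a conjugation-symmetric finite union of compact convex sets, possibly points, in $\operatorname{Re}z\ge0$. Let $f$ be $C^2$ with $\ell_1I\preceq\nabla^2f\preceq\ell_2I$ and $0<\ell_1<\ell_2$. Denote by $\bar x$ its minimizer over $\operatorname{Fix}(N)$. Put $K_\lambda:=K_0+\lambda\Delta$, where $\Delta$ is the closed disc with diameter $[\ell_1,\ell_2]$.

**Corollary 4.1** *For every $\eta>0$, as $\lambda\to0$, a point $x$ with*
$$\|x-N(x)\|=O(\lambda),\qquad f(x)\le f(\bar x)+O(\lambda)$$
*can be computed with $O\bigl(\lambda^{-\eta}(1+1/\gamma(K_\lambda))\bigr)$ evaluations of $I-N+\lambda\nabla f$. If $0$ is an isolated point of $K_0$, then $O(\log^2(1/\lambda))$ evaluations suffice.*

*Proof* By Subsection 2.3, $I-N+\lambda\nabla f\in\mathcal F(K_\lambda)$. Let $x_\lambda$ be its zero. The monotonicity of $I-N$ gives $\langle\nabla f(x_\lambda),x_\lambda-\bar x\rangle\le0$. Hence $f(x_\lambda)\le f(\bar x)$, the points $x_\lambda$ are bounded, and
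$$\|x_\lambda-N(x_\lambda)\|=\lambda\|\nabla f(x_\lambda)\|=O(\lambda).$$
Apply Theorem 3.2 with $\varepsilon=\lambda$ and exponent $\eta/2$.

If $0$ is isolated in $K_0$, then for small $\lambda$ the set $K_\lambda$ misses an annulus $\lambda\ell_2<|z|<b$, with $b$ independent of $\lambda$. In this case, use Proposition 3.1 and Lemma 3.5. □

## 5 Conclusion and Future Work

Under the resolvent condition (4), a gap in the spectrum of a continuous derivative can be crossed at logarithmic cost, however the eigenspaces move. For $C^2$ convex functions with $m$ known clusters satisfying $b_i\ge2a_i$, this determines the dimension-free deterministic complexity up to $C^m$. For boundedly many convex clusters in the right half-plane, it gives the bound $\kappa^{o(1)}(1+1/\gamma(K))\log(1/\varepsilon)$.

We have not determined how far the factors $C^m$ and $\kappa^{o(1)}$ can be reduced. In particular, the theorems do not settle the complexity when the number of clusters is of order $\log\kappa$. The method also uses $K$, whereas the linear conjugate gradient method adapts to the spectrum by itself. Finally, the hypotheses are global and exclude nondifferentiable mappings, such as projections onto polyhedra. Relaxing these restrictions is left for future work.
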